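# The Exact Tail Condition for Pointwise Consistent Front-door Estimation with a Continuous Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cavalcante, Izbicki and Stern proved that weighted front-door estimators of $\mathbb E[Y\mid \mathrm{do}(X=x)]$ converge in probability, assuming a bounded conditional mean of $|Y|$ and consistently estimated weights. We determine exactly which tails make such a conclusion possible for a continuous treatment. The answer is an explicit integral condition on the tail of the outcome and both tails of the ratio $f(W\mid X)/f(W)$. When it holds, one fixed weighted estimator converges almost surely at almost every treatment level. It needs no smoothness, no densities and no assumptions on nuisance estimators. When the condition fails, every estimator is inconsistent at some law with those tails. For example, under the overlap condition $f(w\mid x)\ge\delta f(w)$, the threshold is $\mathbb E[|Y|\log(e+|Y|)]<\infty$, although a first moment suffices for the back-door curve.

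## 1 INTRODUCTION

### 1.1 RELATED WORK

The front-door criterion [Pearl, 1995] identifies the effect of a treatment $X$ on an outcome $Y$ through a mediator $W$, even when $X$ and $Y$ share a hidden cause.

Let $X$ and $W$ take values in standard Borel spaces $\mathcal X$ and $\mathcal W$, and let $Y$ be real and integrable. Write $\nu$, $P_W$ and $P$ for the laws of $X$, $W$ and $(X,W)$. Set

$$m=\mathbb E[Y\mid X,W],\quad M=\mathbb E[|Y|\mid X,W],\quad Q_x=\nu\otimes P_{W\mid X=x},\quad Q=\nu\otimes P_W .$$

Thus $Q=\int Q_x\,\nu(dx)$. Under the front-door criterion, Pearl's formula reads

$$\mathbb E[Y\mid \mathrm{do}(X=x)]=\theta(x):=\int m\,dQ_x. \tag{1}$$

If $Q\ll P$ and $\int M\,dQ<\infty$, the observed law determines $\theta$ up to a $\nu$-null set. The criterion itself does not restrict that law, since one may take the hidden cause to equal $X$.

**Definition 1.1.** An *estimator* is a sequence of real functions $T_n(x)$, jointly measurable in $x$ and the first $n$ observations. It is *pointwise consistent* at a law if $T_n(x)\to\theta(x)$ in probability for $\nu$-almost every $x$.

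For a binary treatment, this gives consistency for the average causal effect $\theta(1)-\theta(0)$. For a continuous treatment, the exceptional null set is unavoidable without continuity assumptions.

Our starting point is Theorem 3.1 of Cavalcante et al. [2025]. They average the outcomes with estimates of the weights $f(W\mid x)/f(W\mid X)$ and prove convergence in probability. They assume that $M$ is bounded (their Assumption 2). They also place conditions on the nuisance estimators, including their convergence (their Assumptions 3–6).

Other work obtains finer conclusions in smaller models. Fulcher et al. [2020] and Guo et al. [2023] give efficient estimators for binary treatments, under correct working models or nuisance rate conditions. Singh et al. [2024] give uniform rates for continuous treatments under kernel smoothness conditions.

The closest result without smoothness concerns a single reweighted mean. Sharpnack [2019] proves consistency of nearest-neighbor weighting for Euclidean covariates with densities. He assumes a density ratio in $L^{p'}$, a regression function in $L^{2p}$, where $1/p+1/p'=1$, and a bounded conditional variance. See also Lin et al. [2023] and Viel [2026] on matching. In ordinary regression, a first moment is enough for strong pointwise consistency [Algoet and Györfi, 1999].

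On the negative side, Robins and Ritov [1997] show that identification does not provide *uniformly* consistent estimators; see also Aronow et al. [2021]. That leaves open consistency at each fixed law.

### 1.2 NOVELTY

We give a necessary and sufficient tail condition for pointwise consistent estimation of the front-door curve. To our knowledge, no such characterization was available for continuous treatments.

Sufficiency is attained by an explicit estimator, `Frontdoor-P`. Compared with the theorem of Cavalcante et al., all nuisance hypotheses are removed and convergence is almost sure. Boundedness of $M$ is replaced by a tail condition that no estimator can weaken.

The condition depends on how much the mediator reveals about the treatment, as well as on overlap. Even with bounded inverse weights, this produces a continuum of thresholds between $L^1$ and $L\log L$. These thresholds do not arise for the back-door curve or for integrated error (Section 4).

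Several ingredients are classical:

- Clipping outcomes and discarding sparse cells come from distribution-free regression [Györfi et al., 2002].
- The role of $L\log L$ in almost sure convergence of conditional expectations goes back to Burkholder [1962] and Blackwell and Dubins [1963].
- Splitting a function at an optimized height is the basic device of real interpolation [Bennett and Sharpley, 1988].
- Our converse hides structure at fine scales, as in Robins and Ritov [1997], and defeats an estimator in successive stages, as in Adams and Nobel [1998].

The new steps are a maximal inequality for the front-door formula (Lemma B.2) and a construction that matches it (Lemma B.3).

Section 2 defines the estimator, Section 3 states the characterization, and Section 4 evaluates it in examples. Proofs are in the appendices.

## 2 METHODOLOGY

### 2.1 PARTITIONS

Fix nested partitions $(\mathcal U_k)_{k\ge0}$ of $\mathcal X$ and $(\mathcal V_k)_{k\ge0}$ of $\mathcal W$ that generate the Borel $\sigma$-fields and have at most $2^k$ cells at level $k$. These exist on every standard Borel space. On a cube, one can bisect the coordinates in turn.

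At sample size $n$, put

$$k=k_n=\lfloor(\log_2 n)/20\rfloor,\qquad \tau=n^{1/10}.$$

Let $U(x)\in\mathcal U_k$ and $V(w)\in\mathcal V_k$ be the cells containing $x$ and $w$. Write $P_n$ for empirical frequencies, with $0/0=0$. A cell $U\times V$ is *retained* if $P_n(U\times V)\ge n^{-1/5}$. These exponents are chosen only to keep the proofs short.

### 2.2 THE WEIGHTED ESTIMATOR

Define

$$\widehat\lambda(w,x',x)=\frac{P_n(V(w)\mid U(x))}{P_n(V(w)\mid U(x'))}$$

if $U(x')\times V(w)$ is retained, and $\widehat\lambda(w,x',x)=0$ otherwise. Let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$. The `Frontdoor-P` estimator is

$$\widehat\theta_n(x)=\frac1n\sum_{i=1}^n[Y_i]_\tau\,\widehat\lambda(W_i,X_i,x). \tag{2}$$

This is a trimmed histogram version of Equation 4 of Cavalcante et al. Let $\widehat m$ be the sample mean of $[Y]_\tau$ on each retained cell, and zero elsewhere. Grouping terms gives

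$$\widehat\theta_n(x)=\sum_{U'\in\mathcal U_k}\sum_{V\in\mathcal V_k}P_n(U')\,P_n(V\mid U(x))\,\widehat m(U'\times V). \tag{3}$$

## 3 THEORETICAL RESULTS

### 3.1 ASSUMPTIONS

**Assumption 1** (Sampling). The observations are independent copies of $(X,W,Y)$, and $\mathbb E|Y|<\infty$.

We describe tails by three nonincreasing *envelopes*:

- an integrable $a:(0,1]\to[0,\infty)$;
- an integrable $b:(0,1]\to[2,\infty)$;
- a function $c:(0,\infty)\to[2,\infty]$ with $c(q)=2$ for $q\ge1$.

Put $A(u)=\int_0^ua$ and $B(u)=\int_0^ub$. The next three inequalities are required for all measurable $E\subset\mathcal X\times\mathcal W$.

**Assumption 2** (Outcome tail). $\int_EM\,dP\le A(P(E))$.

**Assumption 3** (Overlap). $Q(E)\le B(P(E))$.

**Assumption 4** (Informativeness of the mediator). $P(E)\le q+c(q)Q(E)$ whenever $c(q)<\infty$.

Assumption 3 implies $Q\ll P$. Let $\rho=dQ/dP$, which equals $f(W)/f(W\mid X)$ when densities exist. The three assumptions follow, respectively, from the quantile bounds

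$$\mathbb P(|Y|>a(u))\le u,\qquad P(\rho>b(u))\le u,\qquad P(1/\rho>c(q))\le q \tag{4}$$

for all $u$ and $q$. Assumption 2 also holds with a constant $a$ when $M$ is bounded. Assumption 4 is void if $c=\infty$ on $(0,1)$. Hence every law with $\mathbb E|Y|<\infty$ and $Q\ll P$ has envelopes.

Let $\mathcal P(a,b,c)$ be the class of laws satisfying Assumptions 2–4 and $\int M\,dQ<\infty$. The curve $\theta$ is identified and integrable throughout this class.

### 3.2 MAIN RESULT

Define

$$H(u)=\inf_{u\le v\le1}\left\{b(v)\,c(B(v))+\int_u^v\frac{b(s)}s\,ds\right\},\qquad 0<u\le1. \tag{5}$$

Call a law *regular* if $M$ is bounded and $W\in[0,1)$ has a conditional density $f(w\mid x)$ bounded away from zero and infinity.

**Theorem 3.1.** Let Assumption 1 hold, and let $a,b,c$ be envelopes.

**(a)** Suppose that

$$\int_0^1a(u)H(u)\,du<\infty. \tag{6}$$

Then, at every law in $\mathcal P(a,b,c)$, with probability one,

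$$\widehat\theta_n(x)\to\theta(x)\ \text{ for $\nu$-almost every }x,\qquad\text{and}\qquad\int|\widehat\theta_n-\theta|\,d\nu\to0.$$

**(b)** Suppose that (6) fails, and fix any atomless $\nu$. Let $\mathcal P_0$ consist of the laws in $\mathcal P(a,b,c)$ with $X\sim\nu$, with $W$ uniform on $[0,1)$, and with $\mathbb P(|Y|>a(u))\le u$ for all $u$. Then no estimator is pointwise consistent at every law in $\mathcal P_0$.

More precisely, suppose $T_n$ is pointwise consistent at every regular law in $\mathcal P_0$. Then $\mathcal P_0$ contains a law with $\theta\equiv\mathbb EY<\infty$ at which, for $\nu$-almost every $x$, $T_n(x)\to+\infty$ almost surely along a deterministic subsequence depending on $x$.

Thus, on $\mathcal X=\mathcal W=[0,1)$, the class $\mathcal P(a,b,c)$ admits a pointwise consistent estimator **if and only if** (6) holds. Since `Frontdoor-P` does not use the envelopes, it is consistent on every such class on which any estimator is.

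In the bounded setting of Cavalcante et al., positivity is needed only at the treatment levels of interest.

**Corollary 3.2.** Let Assumption 1 hold and let $M$ be bounded. Let $\Gamma$ be a measurable set such that $Q_x\ll P$ for all $x\in\Gamma$. Then, almost surely, $\widehat\theta_n(x)\to\theta(x)$ for $\nu$-almost every $x\in\Gamma$.

The pointwise conclusions here and in Theorem 3.1(a) remain valid if (2) is divided by the average weight.

## 4 EXAMPLES

### 4.1 BINARY TREATMENT

The binary case is a baseline for comparison. Here $P\le Q/\min_x\nu(\{x\})$, so $c$ can be taken bounded. Choosing $v=u$ in (5) bounds $H$ by a multiple of $b$. The third envelope plays no role, and (6) reduces to $\int_0^1ab<\infty$.

### 4.2 CONTINUOUS TREATMENT

Choosing $v=1$ in (5) gives, for every $c$,

$$\int_0^1aH\le2b(1)A(1)+\int_0^1\frac{A(s)}s\,b(s)\,ds. \tag{7}$$

By the inequalities of Hölder and Hardy, `Frontdoor-P` is therefore consistent whenever $Y\in L^p$ and $\rho\in L^{p'}(P)$, with $1<p\le\infty$ and $1/p+1/p'=1$. The next result shows that the endpoint $p=1$ fails for every estimator.

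**Corollary 4.1.** Let $b(u)=b_0\log^\beta(e/u)$ and, for $q<1$, let $c(q)=c_0\log^\gamma(e/q)$. Here $b_0,c_0\ge2$, $0\le\beta<\infty$ and $0\le\gamma\le\infty$, where $\gamma=\infty$ means that Assumption 4 is void. Put

$$\kappa=\beta+\min(\gamma,1).$$

Under Assumptions 1, 3 and 4, the conclusions of Theorem 3.1(a) hold if

$$\mathbb E\big[|Y|\log^\kappa(e+|Y|)\big]<\infty.$$

If $\kappa$ is replaced by any $\kappa'\in[0,\kappa)$, no estimator is pointwise consistent at all the resulting laws with $\int M\,dQ<\infty$.

The case $\beta=0$ is the overlap condition $f(w\mid x)\ge f(w)/b_0$. As $\gamma$ increases, the required moment moves from $L^1$ to $L\log L$. This extra cost comes from evaluating the front-door curve pointwise, as the following comparison shows.

**Proposition 4.2.** Let Assumption 1 hold and suppose $Q\le b_0P$. Then, almost surely:

(i) $\int|\widehat\theta_n-\theta|\,d\nu\to0$;

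(ii) for $\nu$-almost every $x$, the estimator $\sum_VP_n(V)\,\widehat m(U(x)\times V)$ converges to the back-door functional $\int m(x,w)\,P_W(dw)$.

## 5 CONCLUSION

Condition (6) settles which tail classes allow pointwise consistent front-door estimation with a continuous treatment. The threshold is the same for convergence in probability and almost sure convergence. Knowing the marginal laws of $X$ and $W$ does not lower it.

The positive result concerns one explicit choice of weights and gives no rate. It remains open whether the classifier-based weights of Cavalcante et al. can be trained to reach the same threshold.

## References

T. M. Adams and A. B. Nobel. On density estimation from ergodic processes. *Annals of Probability*, 26:794–804, 1998.

P. Algoet and L. Györfi. Strong universal pointwise consistency of some regression function estimates. *Journal of Multivariate Analysis*, 71:125–144, 1999.

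P. M. Aronow, J. M. Robins, T. Saarinen, F. Sävje, and J. Sekhon. Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342, 2021.

C. Bennett and R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33:882–886, 1962.

D. Blackwell and L. Dubins. A converse to the dominated convergence theorem. *Illinois Journal of Mathematics*, 7:508–514, 1963.

D. L. Burkholder. Successive conditional expectations of an integrable function. *Annals of Mathematical Statistics*, 33:887–893, 1962.

A. P. L. Cavalcante, R. Izbicki, and R. B. Stern. Nonparametric estimation of the average causal effect using the front-door criterion. *Workshop on Causal Abstractions and Representations at UAI*, 2025.

I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *Journal of the Royal Statistical Society B*, 82:199–214, 2020.

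A. Guo, D. Benkeser, and R. Nabi. Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234, 2023.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Z. Lin, P. Ding, and F. Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 91:2187–2217, 2023.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82:669–688, 1995.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

J. Sharpnack. Weak consistency of the 1-nearest neighbor measure with applications to missing data. arXiv:1902.02408, 2019.

R. Singh, L. Xu, and A. Gretton. Kernel methods for causal functions: dose, heterogeneous and incremental response curves. *Biometrika*, 111:497–516, 2024.

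S. Viel. Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027, 2026.

# Supplementary Material

## A PRELIMINARY FACTS

For $f\ge0$, let $f^*(u)=\inf\{t\ge0:P(f>t)\le u\}$. Let $E_kf$ be the $P$-average of $f$ on each cell of $\mathcal U_k\times\mathcal V_k$, set to zero on null cells. We use three standard facts.

**(F1)** If $Z_n\to Z$ almost surely, $\sup_n|Z_n|$ is integrable, and $\mathcal F_n\uparrow\mathcal F$, then $\mathbb E[Z_n\mid\mathcal F_n]\to\mathbb E[Z\mid\mathcal F]$ almost surely and in $L^1$ [Blackwell and Dubins, 1962].

**(F2)** Doob's inequality: $P(\sup_kE_kf>t)\le t^{-1}\int f\,dP$.

**(F3)** For $f,h\ge0$,

$$\int_Ef\,dP\le\int_0^{P(E)}f^*,\qquad\int_0^1f^*h=\int_0^\infty\!\int_0^{P(f>t)}h(u)\,du\,dt.$$

If $\int_0^uf^*\le A(u)$ for all $u$ and $h$ is nonincreasing, then $\int_0^1 f^*h\le\int_0^1 ah$. The last statement is Hardy's lemma [Bennett and Sharpley, 1988, Chapter 2].

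**Lemma A.1.** Let Assumptions 2–4 hold.

(i) They still hold if $W$ is replaced by $W'$, where $W'$ given $(X,W,Y)$ is drawn from a kernel $K(W,\cdot)$.

(ii) $\int_0^1M^*h\le\int_0^1ah$ for every nonincreasing $h\ge0$.

*Proof.* Let $\psi:\mathcal X\times\mathcal W\to[0,1]$ be measurable. Apply the assumptions to $\{\psi>t\}$ and integrate over $t\in(0,1)$. Since $A$ and $B$ are concave, all three inequalities hold with $\psi$ in place of $1_E$.

For (i), given a set $E'$, take $\psi(x,w)=K(w,\{w':(x,w')\in E'\})$.

For (ii), take $\psi=1$ on $\{M>M^*(u)\}$ and $\psi=0$ on $\{M<M^*(u)\}$. On the remaining set, choose a constant so that $\int\psi\,dP=u$. Then $\int_0^uM^*=\int M\psi\,dP\le A(u)$, and (F3) applies. ∎

**Lemma A.2.** The function $H$ is finite and nonincreasing. For every nonincreasing $h\ge0$, we have $\int_0^1hb\le3\int_0^1hH$.

*Proof.* Since $B(1)\ge2$, we have $c(B(1))=2$. Taking $v=1$ shows that $H$ is finite.

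The function $d(v)=b(v)c(B(v))$ is nonincreasing, and $H\le d$. Let $u'<u$ and consider the expression minimized in $H(u')$. For $v\le u$ it is at least $d(u)\ge H(u)$. For $v>u$ it is at least the corresponding expression for $H(u)$. Hence $H(u')\ge H(u)$.

For $u\le1/2$, the cases $v\le2u$ and $v>2u$ both give $H(u)\ge b(2u)\log2$. Therefore

$$\int_0^1hb=2\int_0^{1/2}h(2u)b(2u)\,du\le\frac2{\log2}\int_0^1hH\le3\int_0^1hH.\qquad∎$$

## B PROOF OF THEORETICAL PROPERTIES

Throughout, $k=k_n$ whenever a sample size is present. Let $\mu_n$ be the population mean of $[Y]_\tau$ on each cell of $\mathcal U_k\times\mathcal V_k$, set to zero on null cells. Let $m_n=\mu_n$ on retained cells and $m_n=0$ elsewhere. Then $|m_n|\le E_kM$. Define

$$\phi_n(x)=\int m_n\,dQ_x,\qquad\bar\theta_n=\mathbb E_\nu[\phi_n\mid\mathcal U_k].$$

The first lemma removes the sampling error.

**Lemma B.1.** Under Assumption 1, with probability one:

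(i) $m_n\to m$ $P$-almost everywhere;

(ii) $\widehat\theta_n-\bar\theta_n\to0$ $\nu$-almost everywhere and in $L^1(\nu)$.

*Proof.* There are at most $4^k\le n^{1/10}$ product cells $C$. By Hoeffding's inequality and Borel–Cantelli, almost surely, for all large $n$ and all $C$,

$$|P_n(C)-P(C)|\le n^{-2/5},\qquad\Big|\frac1n\sum_i([Y_i]_\tau-\mu_n(C))1_C(X_i,W_i)\Big|\le2\tau n^{-2/5}.$$

Fix such a sample. With $\Delta=\sum_C|P_n(C)-P(C)|$, we obtain for large $n$

$$\sup|\widehat m-m_n|\le2n^{-1/10},\qquad\tau\Delta\le n^{-1/5}. \tag{8}$$

At level $k$, the product cells of probability less than $k^{-2}4^{-k}$ have total probability at most $k^{-2}$. So $P$-almost every point lies in such a cell for only finitely many $k$. Since $k^{-2}4^{-k}\ge k^{-2}n^{-1/10}$, its cell is retained for all large $n$. Also $\mu_n\to m$ almost everywhere by (F1). This proves (i).

If $\nu(U)>0$, then

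$$\sum_V|P_n(V\mid U)-P(V\mid U)|\le2\Delta/\nu(U).$$

This includes the case $P_n(U)=0$. Replacing the three factors of (3), one at a time, by $m_n$, $\nu(U')$ and $P(V\mid U(x))$ gives

$$|\widehat\theta_n(x)-\bar\theta_n(x)|\le2n^{-1/10}+\frac{3n^{-1/5}}{\nu(U(x))}.$$

The small-cell argument above shows that $1/\nu(U(x))\le k^22^k$ eventually, for almost every $x$. Moreover, $\int\nu(U(x))^{-1}\nu(dx)\le2^k$. Since $2^k\le n^{1/20}$, (ii) follows. ∎

### B.1 PROOF OF THEOREM 3.1.A

For $f\ge0$, define the front-door maximal function

$$Sf(x)=\sup_k\int E_kf\,dQ_x.$$

**Lemma B.2.** Under Assumptions 3 and 4, $\int Sf\,d\nu\le9\int_0^1f^*H$.

*Proof.* First let $f=1_F$ with $P(F)=u>0$. Fix $v\in[u,1]$ such that $K:=c(B(v))<\infty$. Put

$$\eta=\frac{u\,b(v)}{B(v)}\le\frac uv,\qquad\Lambda=\int_u^v\frac{b(s)}s\,ds,\qquad f_k=E_kf,\qquad f^\#=\sup_kf_k\le1.$$

We split $f_k\le\min(f_k,\eta)+(f^\#-\eta)_+$. Since $b$ is nonincreasing, Assumption 3 gives

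$$Q(E)\le B(v)+b(v)P(E). \tag{9}$$

*The lower part.* Let $g_k(w)=\int\min(f_k(x',w),\eta)\,\nu(dx')$. Then $0\le g_k\le\eta$, and by (9),

$$\int g_k\,dP_W=\int_0^\eta Q(f_k>t)\,dt\le\eta B(v)+u\,b(v)=2u\,b(v).$$

Let $R$ be the positive part of the signed measure $P-KQ$. Then $R\le P\le KQ+R$. By Assumption 4 with $q=B(v)$, the mass of $R$ is at most $B(v)$. Let $r$ be the $\nu$-density of its first marginal.

Integrating $1_\Gamma(x)g_k(w)$ against $P\le KQ+R$, for arbitrary measurable $\Gamma$, shows that

$$\int g_k\,dP_{W\mid X=x}\le2Ku\,b(v)+\eta\,r(x)$$

for almost every $x$, simultaneously for all $k$. Consequently,

$$\int\sup_k\Big(\int\min(f_k,\eta)\,dQ_x\Big)\nu(dx)\le2Ku\,b(v)+\eta B(v)\le3Ku\,b(v). \tag{10}$$

*The upper part.* Its contribution is $\int(f^\#-\eta)_+\,dQ=\int_\eta^1Q(f^\#>t)\,dt$. By (F2), $P(f^\#>t)\le u/t$. Assumption 3 and integration by parts give

$$0\le\int_{u/v}^1Q(f^\#>t)\,dt\le u\int_u^v\frac{B(s)}{s^2}\,ds=B(u)+u\Lambda-\frac{uB(v)}v. \tag{11}$$

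On the remaining range, (9) and $\log z\le z$ give

$$\int_\eta^{u/v}Q(f^\#>t)\,dt\le\frac{uB(v)}v+u\,b(v)\log\frac{B(v)}{v\,b(v)}\le\frac{2uB(v)}v.$$

By (11), $uB(v)/v\le B(u)+u\Lambda$. The upper part therefore contributes at most $2B(u)+2u\Lambda$.

Adding (10), minimizing over $v$, and using the monotonicity of $H$, we get

$$\int S1_F\,d\nu\le3uH(u)+2B(u)\le\int_0^u(3H+2b).$$

If $P(F)=0$, then $S1_F=0$.

For general $f\ge0$, Tonelli's theorem gives $Sf\le\int_0^\infty S1_{\{f>t\}}\,dt$. By (F3) and Lemma A.2,

$$\int Sf\,d\nu\le\int_0^1f^*(3H+2b)\le9\int_0^1f^*H.\qquad∎$$

*Proof of Theorem 3.1(a).* Lemmas A.1 and A.2 give $\int M^*H<\infty$. Fix a sample for which Lemma B.1 holds. Since $Q\ll P$, for $\nu$-almost every $x$ we have $m_n\to m$ $Q_x$-almost everywhere.

For an integer $L\ge1$, Jensen's inequality gives

$$|m_n-[m_n]_L|\le E_k(M-L)_+,\qquad|m-[m]_L|\le(M-L)_+. \tag{12}$$

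Bounded convergence applies to the clipped functions. Hence, for almost every $x$,

$$\limsup_n|\phi_n(x)-\theta(x)|\le S(M-L)_+(x)+\int(M-L)_+\,dQ_x.$$

By Lemma B.2, the $\nu$-integral of the right side is at most

$$9\int_0^1(M^*-L)_+H+\int(M-L)_+\,dQ,$$

which tends to zero as $L\to\infty$. Thus $\phi_n\to\theta$ almost everywhere.

Also $|\phi_n|\le SM$, which is $\nu$-integrable by Lemma B.2. By (F1), $\bar\theta_n\to\theta$ almost everywhere and in $L^1(\nu)$. Lemma B.1(ii) completes the proof. ∎

### B.2 PROOF OF THEOREM 3.1.B

We first construct a countable mediator whose coarsenings give wrong answers at every treatment level. We then show that a consistent estimator can be forced to follow these coarsenings.

For a countably valued $J$ and a set $C$ of its values, write $p_C(x)=\mathbb P(J\in C\mid X=x)$ and $\pi_C=\mathbb P(J\in C)$. For a finite partition $\Pi$ of these values, the front-door formula with the cell of $J$ as mediator is

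$$\theta_\Pi(x)=\sum_{C\in\Pi}p_C(x)\int\mathbb E[Y\mid X=x',J\in C]\,\nu(dx').$$

**Lemma B.3.** Suppose (6) fails and $\nu$ is atomless. There are a law of $(X,J,Y)$ with $X\sim\nu$, and nested finite partitions $\Pi_1,\Pi_2,\dots$ separating the values of $J$, such that:

(i) the bounds (4) hold with mediator $J$, and $\inf_xp_z(x)>0$ for every value $z$;

(ii) $Y$ is a nonnegative integrable function of $J$ and is independent of $X$;

(iii) for each $i$ and each $C\in\Pi_i$, the function $\mathbb E[Y\mid X=\cdot\,,J\in C]$ is bounded;

(iv) $\limsup_i\theta_{\Pi_i}(x)=\infty$ for every $x$.

*Proof.* Some measurable function of $X$ is uniform on $[0,1)$. We may therefore take $X$ itself uniform on $[0,1)$, viewed as a circle.

**Step 1: scales.** For $j\ge0$, put

$$u_j=4^{-j},\quad a_j=a(u_j),\quad b_j=b(u_j),\quad d_j=b_j\,c(B(u_j)),\quad g_j=H(u_j)/4.$$

The sequence $d_j$ is nondecreasing, with $d_0=2b_0$ and $d_j\ge4g_j$. Monotonicity and the failure of (6) give

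$$\sum_{j\ge1}u_ja_jg_j=\infty,\qquad\sum_ju_ja_j<\infty,\qquad\sum_{l\ge i}u_lb_l\le\tfrac43B(u_i). \tag{13}$$

Fix $j\ge1$, and let $i_j\le j$ be the least index with $d_{i_j}\ge g_j$. Taking $v=u_i$ in (5) gives

$$4g_j\le d_i+2\sum_{i<l\le j}b_l\qquad(0\le i\le j).$$

Use this with $i=i_j-1$ if $i_j\ge1$, and with $i=0$ otherwise. In both cases, $\sum_{l=i_j}^jb_l\ge g_j$. Hence the lengths

$$\ell_{jl}=\min(b_l/g_j,\,1/2),\qquad i_j\le l\le j,$$

sum to at least $1/2$.

Discard the indices with $\ell_{jl}<\frac1{12}(2/3)^{j-l}$. Their lengths sum to at most $1/4$. Take the remaining indices in increasing order until their lengths first sum to at least $1/4$, and call the resulting set $L_j$. Its total length lies in $[1/4,3/4)$. For $l\in L_j$,

$$g_j\ell_{jl}\le b_l,\qquad1/\ell_{jl}\le c(B(u_l)),\qquad g_j\le12(3/2)^{j-l}b_l. \tag{14}$$

The middle inequality uses $d_l\ge g_j$ and $c\ge2$.

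**Step 2: the law.** By (13), the positive integers can be divided into consecutive finite batches $\mathcal J_1,\mathcal J_2,\dots$ with

$$\sum_{j\in\mathcal J_t}u_ja_jg_j\ge t.$$

Let $o_t=t/4\pmod1$. For each $j\in\mathcal J_t$, place consecutive half-open arcs $I_{jl}$ of lengths $\ell_{jl}$, for $l\in L_j$ in increasing order, starting at $o_t$. These arcs cover $o_t+[0,1/4)$ and avoid $o_t+[3/4,1)$.

The values of $J$ are the labels $0$, $y_j$ for $j\ge1$, and $r_{jl}$ for $l\in L_j$. Put $s_{jl}=2^{-j-l}=u_l2^{-(j-l)}$, and define

$$p_{y_j}(x)=\varepsilon u_j,\qquad p_{r_{jl}}(x)=\varepsilon s_{jl}\Big(1+\frac{g_j}2\,1_{I_{jl}}(x)\Big),\qquad p_0=1-\sum_{z\ne0}p_z.$$

By (14), $s_{jl}g_j\le12(3/4)^{j-l}u_lb_l$, which is summable over $(j,l)$ by (13). We may thus fix $\varepsilon\in(0,1/3]$ such that $p_0\ge1/2$ everywhere.

Set $Y=a_j$ when $J=y_j$, and $Y=0$ otherwise. Each $p_{y_j}$ is constant, so (13) gives (ii).

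**Step 3: the envelopes.** First,

$$\mathbb P(Y>a(u))\le\varepsilon\sum_{j:\,u_j<u}u_j\le u.$$

Next, $\rho(x,z)=\pi_z/p_z(x)$. On the labels $0$ and $y_j$, it lies in $[1/2,2]$. On $r_{jl}$, (14) gives the following two bounds.

- Where $x\notin I_{jl}$, we have $1\le\rho=1+g_j\ell_{jl}/2\le b_l$. This part has $P$-mass at most $\varepsilon s_{jl}$.
- Where $x\in I_{jl}$, we have $1\le1/\rho\le1/\ell_{jl}\le c(B(u_l))$. This part has $P$-mass at most $\varepsilon s_{jl}b_l$.

Since $\sum_{j\ge l}s_{jl}\le2u_l$, it follows from (13) that

$$P(\rho>b(u))\le2\varepsilon\sum_{l:\,u_l<u}u_l\le\tfrac83\varepsilon u\le u,$$

$$P(1/\rho>c(q))\le2\varepsilon\sum_{l:\,B(u_l)<q}u_lb_l\le\tfrac83\varepsilon q\le q.$$

This proves (i).

**Step 4: the partitions.** Let $t\ge1$ and $\xi\in[0,1/4)$. For $j\in\mathcal J_t$, let $l_j(\xi)$ be the index $l$ with $o_t+\xi\in I_{jl}$. Define $\Pi_{t,\xi}$ to have the following cells:

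- for each $j\in\mathcal J_t$, the cell $C_j=\{y_j\}\cup\{r_{jl}:l\in L_j,\ l\ge l_j(\xi)\}$;
- one cell containing $0$ and all labels from later batches;
- a singleton for each remaining label.

Each $l_j$ is nondecreasing and takes finitely many values. So these partitions refine in the lexicographic order of $(t,\xi)$, and each $t$ contributes finitely many. List them as $\Pi_1,\Pi_2,\dots$. Every nonzero label eventually becomes a singleton.

The outcome is bounded on each finite cell. On the infinite cell, $p_C\ge1/2$, so the conditional mean is at most $2\mathbb EY$. This proves (iii).

Finally, let $x=o_t+\xi$, $j\in\mathcal J_t$ and $l=l_j(\xi)$. Then $p_{C_j}(x)\ge\varepsilon s_{jl}g_j/2$. For $x'\in o_t+[3/4,1)$,

$$p_{C_j}(x')\le\varepsilon(u_j+2s_{jl})\le3\varepsilon s_{jl},\qquad\text{so}\qquad\mathbb E[Y\mid X=x',J\in C_j]\ge\frac{u_ja_j}{3s_{jl}}.$$

All terms of $\theta_{\Pi_{t,\xi}}$ are nonnegative. Hence

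$$\theta_{\Pi_{t,\xi}}(x)\ge\sum_{j\in\mathcal J_t}\frac{\varepsilon g_j}2\cdot\frac14\cdot\frac{u_ja_j}3\ge\frac{\varepsilon t}{24}.$$

Every $x$ lies in $o_t+[0,1/4)$ for infinitely many $t$, which proves (iv). ∎

*Proof of Theorem 3.1(b).* Take the construction of Lemma B.3. Suppose $T_n$ is pointwise consistent at every regular law in $\mathcal P_0$.

**Layouts.** A *layout* of $\Pi_i$ is a partition $(D_C)_{C\in\Pi_i}$ of $[0,1)$ into finite unions of intervals, with $D_C$ of length $\pi_C$. It defines a law of $(X,W,Y)$: given $(X,J,Y)$, draw $W$ uniformly from $D_C$, where $C\ni J$.

Under this law, $W$ is uniform on $[0,1)$, and $f(w\mid x)=p_C(x)/\pi_C$ on $D_C$. The front-door curve is $\theta_{\Pi_i}$. By Lemmas A.1 and B.3, the law is regular and belongs to $\mathcal P_0$.

**Refinement.** Given a layout of $\Pi_i$, cut each of its intervals into $N$ equal pieces. Divide each piece of $D_C$ among the cells $C'\subset C$ of $\Pi_{i+1}$, in proportions $\pi_{C'}/\pi_C$. This gives a layout of $\Pi_{i+1}$.

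We claim that, for every bounded measurable function $F$ of finitely many observations, its expectation under the refined layout tends to its expectation under the original layout as $N\to\infty$.

To see this, condition on the variables $(X,J,Y)$ of these observations. The conditional joint densities of their mediators are bounded uniformly in $N$. Their integrals over boxes converge to those of the original conditional density. Linear combinations of indicators of boxes are dense in $L^1$, so the conditional expectations of $F$ converge. Dominated convergence removes the conditioning and proves the claim.

**Induction.** We choose successively refined layouts, with laws $\mathbb P_i$, and integers $n_1<n_2<\cdots$, such that

$$F_l:=\int\min\{1,|T_{n_l}(x)-\theta_{\Pi_l}(x)|\}\,\nu(dx)\quad\text{satisfies}\quad\mathbb E_iF_l<2^{-l}\quad(l\le i). \tag{15}$$

Start with any layout of $\Pi_1$. Given the $i$th layout, consistency at $\mathbb P_i$ provides $n_i$ with $\mathbb E_iF_i<2^{-i}$. By the claim, a refinement with $N$ large enough preserves the $i$ strict inequalities in (15). This continues the induction.

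**The limit law.** Let $C_i(z)$ be the cell of $\Pi_i$ containing $z$, and put $D_z=\bigcap_iD_{C_i(z)}$. Since $C_i(z)\downarrow\{z\}$, the sets $D_z$ are disjoint and have measures $\pi_z>0$. Define $\mathbb P_\infty$ by drawing $W$ uniformly from $D_J$.

Under $\mathbb P_\infty$, $W$ is uniform, and Assumptions 2–4 hold by Lemma A.1. Moreover, $Y$ is a function of $W$ and is independent of $X$. Hence

$$\int M\,dQ=\mathbb EY<\infty,\qquad\theta(x)=\mathbb E[Y\mid X=x]=\mathbb EY.$$

In particular, $\mathbb P_\infty\in\mathcal P_0$.

For each $z$, the uniform law on $D_{C_i(z)}$ converges in total variation to the uniform law on $D_z$. Averaging over $z$ gives $\mathbb P_i\to\mathbb P_\infty$ in total variation, and the same holds for each finite product. Thus (15) gives $\mathbb E_\infty F_l\le2^{-l}$ for every $l$.

Sum over $l$ and apply Tonelli's theorem. For $\nu$-almost every $x$,

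$$T_{n_l}(x)-\theta_{\Pi_l}(x)\to0\qquad\mathbb P_\infty\text{-almost surely}.$$

By Lemma B.3(iv), $\theta_{\Pi_l}(x)\to\infty$ along a deterministic subsequence. So does $T_{n_l}(x)$, almost surely, which rules out convergence in probability to $\theta(x)$. ∎

### B.3 PROOFS OF THE CONSEQUENCES

*Proof of Corollary 3.2.* Let $M\le M_0$, so that $|\phi_n|\le M_0$. By Lemma B.1(i) and bounded convergence, $\phi_n\to\theta$ on $\Gamma$. By (F1), $\mathbb E_\nu[\phi_n1_\Gamma\mid\mathcal U_k]\to\theta1_\Gamma$ almost everywhere.

The rest of $\bar\theta_n$ is at most $M_0\,\nu(\Gamma^c\mid\mathcal U_k)$ in absolute value, which tends to zero almost everywhere on $\Gamma$. Lemma B.1(ii) gives the first claim.

The average weight is the estimator (2) for $Y\equiv1$. It tends to one by the first claim or, in the setting of Theorem 3.1(a), by that theorem with $a\equiv1$ and (7). Normalization therefore preserves the pointwise limits. ∎

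*Proof of Corollary 4.1.* Put $R=\log(e/u)$. The choices $v=u$ and $v=1$ in (5) give $H(u)\lesssim\min(R^{\beta+\gamma},R^{\beta+1})$.

For the reverse bound, let $u$ be small. If $v\ge\sqrt u$, the integral in (5) is at least $\frac12b(\sqrt u)\log(1/u)\gtrsim R^{\beta+1}$. If $v<\sqrt u$, then $B(v)\le u^{1/4}$, so $b(v)c(B(v))\gtrsim R^{\beta+\gamma}$. Thus $H(u)\asymp R^\kappa$.

For sufficiency, take $a$ to be the decreasing rearrangement of $|Y|$. Where $a(u)\le u^{-1/2}$, the function $aR^\kappa$ is integrable. Elsewhere, $R\le3\log(e+a(u))$. The moment condition therefore implies (6). It also implies $\int M\,dQ\le\int M^*b<\infty$, by Assumption 3, (F3) and Lemmas A.1 and A.2. Now apply Theorem 3.1(a).

For necessity, let $\kappa>0$ and take

$$a(u)=u^{-1}\log^{-\kappa-1}(e^{\kappa+1}/u).$$

This function is nonincreasing and integrable, and it violates (6). For every $\kappa'\in[0,\kappa)$, it satisfies $\int a\log^{\kappa'}(e+a)<\infty$. All laws in $\mathcal P_0$ thus have the smaller moment, and Theorem 3.1(b) applies. ∎

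*Proof of Proposition 4.2.* Fix a sample for which Lemma B.1 and (8) hold.

(i) The functions $E_kM$ are uniformly $P$-integrable, so $m_n\to m$ in $L^1(P)$. Hence

$$\int|\phi_n-\theta|\,d\nu\le b_0\int|m_n-m|\,dP\to0.$$

Conditional expectation is an $L^1$ contraction, so martingale convergence gives $\bar\theta_n\to\theta$ in $L^1(\nu)$. Lemma B.1(ii) gives the claim.

(ii) By (8), it suffices to treat $\int m_n(x,w)\,P_W(dw)$. For almost every $x$, we have $m_n(x,\cdot)\to m(x,\cdot)$ $P_W$-almost everywhere.

Put $f_L=(M-L)_+$. Since $\nu(U)P_W(V)\le b_0P(U\times V)$, for almost every $x$,

$$\int E_kf_L(x,w)\,P_W(dw)\le b_0\,\mathbb E[f_L\mid X\in U(x)]\longrightarrow b_0\,\mathbb E[f_L\mid X=x].$$

By (12) and bounded convergence, the upper limit of the absolute error at $x$ is at most

$$b_0\,\mathbb E[f_L\mid X=x]+\int f_L(x,w)\,P_W(dw).$$

The $\nu$-integral of this bound is at most $2b_0\int f_L\,dP$, which tends to zero as $L\to\infty$. ∎
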